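# Anchored Tube Loss: An Optimal Convex Loss Function for Approximating the Shortest Prediction Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval (PI) should attain its nominal coverage $1-\alpha$ and be as short as possible. No loss function is minimized exactly by the shortest PI for all distributions. This paper determines how close a convex loss can come, for every coverage level above $1/2$.

For each $d\ge2$ we construct a convex, piecewise linear loss with $d$ real outputs, called the Anchored Tube loss. For every response distribution with a finite mean, each of its minimizers gives an interval with the nominal coverage and length at most $d/(d-1)$ times the shortest. No density, symmetry or unimodality is assumed. We then prove that the factor $d/(d-1)$ is optimal for every $d$: no convex loss with $d$ outputs, and no system of $d$ estimating equations, does better, however its outputs are converted into an interval.

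With two outputs, the factor $2$ is also optimal among all positively homogeneous losses of the two prediction errors, convex or not. For the Tube loss, relaxed quantile regression and any finite collection of quantile pairs, the factor is infinite. An excess-risk inequality carries the guarantee over to conditional coverage and conditional width in regression.

## 1 Introduction

In regression, the uncertainty about a response $Y$ at an input $x$ is commonly reported as an interval $[\mu_1(x),\mu_2(x)]$. A high-quality PI covers $Y$ with probability $1-\alpha$ and is as narrow as this constraint permits (Khosravi et al., 2011; Pearce et al., 2018). It is convenient to learn such an interval by minimizing the average of one loss function. A flexible model trained in this way targets, at each $x$, the minimizer of the expected loss under the conditional law $P$ of $Y$. The quality of a loss can therefore be studied one distribution at a time.

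Throughout, $0<\alpha<1/2$, and $|J|$ denotes the length of a compact interval $J$. For $0\le\epsilon<\alpha$, put

$$
w_\epsilon(P)=\inf\{|J|:P(J)\ge1-\alpha+\epsilon\},\qquad
w(P)=\inf\{|J|:P(J)>1-\alpha\}=\lim_{\epsilon\downarrow0}w_\epsilon(P).
$$

If the support of $P$ is an interval, then $w(P)=w_0(P)$ is the length of the shortest PI. The strict inequality only settles ties caused by gaps in the support.

A *method* assigns to each $P$ a set of *solutions* $a$, such as the minimizers of an expected loss. It converts each solution into a compact interval $\psi(a)$ through a fixed *link* $\psi$. The *ratio* of a method on a class of distributions is the infimum of the constants $C$ with the following property: every $P$ in the class has a solution, and every solution satisfies

$$
P(\psi(a))\ge1-\alpha,\qquad |\psi(a)|\le C\,w(P). \tag{1}
$$

The ratio is infinite if there is no such $C$. Most of our negative results hold already on the class $\mathcal H$ of *histogram laws*. These have a density that is positive and piecewise constant, with finitely many pieces, on a bounded interval, and zero elsewhere.

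Anand et al. (2026) ask what kind of loss yields good PIs. They propose the Tube loss, whose parameter $r$ moves the interval toward the dense part of a skewed distribution. On the other hand, the shortest PI is not the minimizer of any expected loss (Brehmer and Gneiting, 2021; Fissler et al., 2021). Three questions follow. Can a single loss have a finite ratio on all distributions? Can that loss be convex? How small can the ratio be when the model has $d$ outputs?

The first two answers are yes, and the third is exact:

$$
\textbf{the best ratio of a convex loss with } d \textbf{ outputs is } \frac{d}{d-1}.
$$

Two outputs thus give a factor $2$, and eleven outputs are necessary and sufficient to come within $10\%$ of the shortest PI for every distribution. The optimal loss is built from the geometry of the Tube loss. It fits several tubes, with different values of $r$, around one common mid function, and reports the narrowest.

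Section 2 reviews earlier work. Section 3 introduces the loss and its guarantees, and Section 4 establishes its optimality. Section 5 lists open directions. The longer proofs are in the appendices. The results are theoretical, and no experiments are reported.

## 2 Related Work

### 2.1 Losses that output an interval

**Quantile pairs.** The pinball loss (Koenker and Bassett, 1978) and the interval score (Winkler, 1972) give intervals between quantiles at fixed levels $q$ and $q+1-\alpha$. One can fit many levels (Tagasovska and Lopez-Paz, 2019) and keep the narrowest pair. Wang (2026) studies how the choice of levels affects length.

**Relaxed quantile regression (RQR).** Write $u_1=y-\mu_1$ and $u_2=y-\mu_2$. Pouplin et al. (2024) use the loss $(1-\alpha)(u_1u_2)_++\alpha(-u_1u_2)_+$. De Leon et al. (2026) identify its target and show that an added tilt can move it to the shortest PI. The required tilt depends on the distribution.

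**Tube loss.** For $0<r<1$, the Tube loss equals $1-\alpha$ times the distance to the interval when $y$ is outside it. Inside, it equals $\alpha(\mu_2-y)$ if $y\ge r\mu_2+(1-r)\mu_1$, and $\alpha(y-\mu_1)$ otherwise (Anand et al., 2026). The parameter $r$ is tuned on validation data. We borrow its parametrization of tubes but do not use its coverage results.

### 2.2 Learning prediction sets of small size

Bach (2025) gives a convex loss for size-optimal prediction sets, in which the model outputs a whole function of $y$ at each input. Braun et al. (2026) use a sequence of bi-level problems with shrinking quantile windows. Our concern is what one fixed loss can achieve with finitely many outputs.

### 2.3 Elicitability and the sources of our techniques

The impossibility theorems of Brehmer and Gneiting (2021) and Fissler et al. (2021) concern the exact shortest PI. We are not aware of an earlier loss with finitely many outputs and a finite ratio, or of an earlier bound on the ratio in terms of the number of outputs.

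Several ingredients are known. The expression $\alpha t+(s-t)_+$, whose expectation is minimized at a quantile of $s$, underlies $\nu$-support vector regression (Schölkopf et al., 2000) and the formula of Rockafellar and Uryasev (2000). It is elementary that centring an interval at the median costs at most a factor $2$ in length.

Our lower bound starts from the fact that a minimizer of a convex loss remains a minimizer on an affine family of distributions of codimension at most $d$ (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Dearborn and Frongillo (2020) use related reasoning for the mode. Reducing a measure to a few atoms while preserving its moments is classical (Karlin and Studden, 1966). The new parts are the joint convex loss, and the hard distribution and exchange argument that give the matching constant.

## 3 Interval Estimation Using the Anchored Tube Loss

The loss introduced here has four useful properties. First, it is convex and Lipschitz in its outputs. Second, it attains the nominal coverage. Third, its width guarantee requires no assumption on the shape of the noise. Fourth, the position of the tube is selected separately at each input, without a validation set.

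### 3.1 The Anchored Tube loss function

Fix $d\ge2$ and let $r_j=j/d$ for $j=1,\dots,d-1$. The output is $a=(\theta,t_1,\dots,t_{d-1})\in\mathbb R^d$, consisting of an *anchor* $\theta$ and $d-1$ widths. Define

$$
s_j(z)=\max\Big\{-\frac z{r_j},\frac z{1-r_j}\Big\},\qquad
I_j(\theta,t)=[\theta-r_jt,\ \theta+(1-r_j)t]\quad(t\ge0).
$$

Then $y\in I_j(\theta,t)$ exactly when $s_j(y-\theta)\le t$. The tube $I_j(\theta,t)=[\mu_1,\mu_2]$ has length $t$ and satisfies $r_j\mu_2+(1-r_j)\mu_1=\theta$. All the tubes therefore share the mid function $\theta$.

The **Anchored Tube loss** is

$$
L(a,y)=\lambda|y-\theta|+\sum_{j=1}^{d-1}c_j\Big\{\alpha t_j+\big(s_j(y-\theta)-t_j\big)_+\Big\}, \tag{2}
$$

where

$$
c_j=\frac{2r_j(1-r_j)}{d-1},\qquad \lambda\ge\frac{\alpha}{1-2\alpha}.
$$

The link returns the narrowest tube: $\psi(a)=I_j(\theta,(t_j)_+)$, where $j$ is the first index minimizing $t_j$. The weights satisfy

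$$
\sum_j\frac{c_j}{r_j}=\sum_j\frac{c_j}{1-r_j}=1,\qquad c_j\ge\frac2{d^2},\qquad \sum_jc_j\le\frac12. \tag{3}
$$

### 3.2 Coverage and width

Let $P$ have a finite mean, and put $R(a)=E_PL(a,Y)$. Each expression in braces in (2) is at least $\alpha|t_j|$. Hence $R$ is convex and coercive, and it attains its minimum. Write $\mathcal E(a)=R(a)-\min R$ for the excess risk.

The first term of (2) keeps the anchor inside every interval of probability greater than $1-\alpha$, although those intervals are unknown.

**Lemma 1.** *If $\epsilon>0$ and $J$ is a compact interval with $P(J)\ge1-\alpha+\epsilon$, then $\operatorname{dist}(\theta,J)\le\mathcal E(a)/(2\lambda\epsilon)$.*

**Theorem 1.** *Let $P$ have a finite mean.*

*(i) Every minimizer $a$ of $R$ satisfies*

$$
P(\operatorname{int}\psi(a))\le1-\alpha\le P(\psi(a)),\qquad |\psi(a)|\le\frac d{d-1}\,w(P).
$$

*In particular, the coverage is exactly $1-\alpha$ when $P$ has no atoms.*

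*(ii) For every $a\in\mathbb R^d$ and $0<\epsilon<\alpha$,*

$$
|\psi(a)|\le\frac d{d-1}\,w_\epsilon(P)+K\,\frac{\mathcal E(a)}\epsilon,\qquad K=\frac1\lambda+\frac{d^2}2.
$$

*(iii) If $P$ has a density bounded by $B$, then every $a\in\mathbb R^d$ satisfies*

$$
\big(P(\psi(a))-(1-\alpha)\big)^2\le d^2B\,\mathcal E(a).
$$

Both results are proved in Appendix A.

### 3.3 The parameter $\lambda$ and existing losses

For $d=2$ there is one tube $[\mu_1,\mu_2]$, and (2) becomes

$$
\frac\alpha2(\mu_2-\mu_1)+\operatorname{dist}(y,[\mu_1,\mu_2])+\lambda\Big|y-\frac{\mu_1+\mu_2}2\Big|. \tag{4}
$$

At $\lambda=0$ this is a multiple of the interval score. At $\lambda=-\alpha$ it is exactly the Tube loss with $r=1/2$. By Theorem 1, reversing the sign of that term and raising its weight to $\alpha/(1-2\alpha)$ gives ratio at most $2$. The threshold is sharp.

**Proposition 1.** *Each of the following methods has infinite ratio on $\mathcal H$:*

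1. *minimizing the expected Tube loss, for any fixed $r$, or the expected RQR loss;*
2. *reporting the narrowest of finitely many quantile pairs with fixed levels $(q,q+1-\alpha)$, where $0<q<\alpha$;*
3. *minimizing the expectation of (4) with $-\alpha\le\lambda<\alpha/(1-2\alpha)$.*

*Proof.* Fix $0<p<\alpha$. Let $P_h$ spread the masses $p$, $h$ and $1-p-h$ uniformly over $[0,h]$, $[h,1-h]$ and $[1-h,1]$. For small $h$ we have $w(P_h)\le h$, and every interval with coverage at least $1-\alpha$ meets $[1-h,1]$. A finite ratio therefore forces both reported endpoints to tend to $1$ as $h\to0$.

In case 1, the risk of such intervals has lower limit at least $(1-\alpha)p$, whereas the risk of $[0,1]$ tends to $0$. In case 2, take $p$ above all the levels $q$; every lower endpoint then lies in $[0,h]$. In case 3, the risk of such intervals tends to $p(1+\lambda)$, and that of $[0,1]$ tends to $(\alpha+\lambda)/2$. The latter is smaller when $p$ is close to $\alpha$, because $\lambda(1-2\alpha)<\alpha$. Each case gives a contradiction. ∎

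### 3.4 Anchored Tube loss in kernel machines

Let $(X,Y)$ satisfy $E|Y|<\infty$, and let $P_x$ be the conditional law of $Y$. For $f:\mathcal X\to\mathbb R^d$, let $\mathcal E(f)$ be the average over $X$ of the excess risk of $f(X)$ under $P_X$. Theorem 1 applies at almost every $x$, so any learning algorithm with small $\mathcal E(f)$ inherits conditional guarantees.

As an example, let $\mathcal K$ be the separable Hilbert space of a measurable kernel with $k(x,x)\le1$. Given an i.i.d. sample of size $n$, let $\hat f$ minimize the convex objective

$$
\frac1n\sum_{i=1}^nL(f(x_i),y_i)+\frac{\|f\|^2}{\sqrt n},\qquad f\in\mathcal K^d.
$$

Write $\hat I(x)=\psi(\hat f(x))$ and

$$
e_n=\inf_{g\in\mathcal K^d}\Big\{\mathcal E(g)+\frac{\|g\|^2+2(\lambda+2)^2}{\sqrt n}\Big\}.
$$

**Corollary 1.** *Suppose that every $P_x$ has a density bounded by $B$. With expectations over the sample and an independent $X$, for $0<\epsilon<\alpha$,*

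$$
E\big(P_X(\hat I(X))-(1-\alpha)\big)^2\le d^2Be_n,\qquad
E\Big(|\hat I(X)|-\frac d{d-1}w_\epsilon(P_X)\Big)_+\le\frac{Ke_n}\epsilon.
$$

*If $\mathcal K$ is dense in $L^1$ of the law of $X$, then $e_n\to0$ and $E\big(|\hat I(X)|-\frac d{d-1}w(P_X)\big)_+\to0$.*

The proof is given in Appendix A.

## 4 Optimality of the Anchored Tube Loss

### 4.1 Methods with $d$ outputs

We consider two kinds of method with $d$ outputs. In both, the link $\psi$ is arbitrary and the functions of $y$ are locally integrable.

- **Convex losses.** The outputs range over a convex set $A\subseteq\mathbb R^d$, and $\ell(a,y)$ is finite and convex in $a$. The solutions are the minimizers of $E_P\ell(a,Y)$.
- **Estimating equations.** The outputs range over any set $A$, and $V(a,y)\in\mathbb R^d$. The solutions are the roots of $E_PV(a,Y)=0$.

The second kind includes multi-stage procedures with $d$ equations in total. It also includes the population fixed points of gradient descent on a nonconvex loss, such as the Tube loss, with $V$ the pointwise gradient.

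**Theorem 2.** *Every method of either kind with $d\ge2$ outputs has ratio at least $d/(d-1)$ on $\mathcal H$. With one output, the ratio is infinite. Consequently the Anchored Tube loss has ratio exactly $d/(d-1)$, both on $\mathcal H$ and on all distributions with a finite mean, and no such method has a smaller ratio.*

The proof is given in Appendix B. It constructs a law for which many intervals of length about $N$ are nearly tied for shortest. A solution depends on the law through only $d$ linear conditions. Part of the law can therefore be moved onto $d+1$ bins without changing that solution, which opens a gap of length about $N/(d+1)$. One further exchange of bins opens a gap of length $N/d$, and the shortest PI shrinks by that amount.

The theorem allows over-coverage, so conservative intervals do not help. Some restriction on the method is necessary. Composing (2) with a continuous surjection $\mathbb R\to\mathbb R^d$ gives a continuous loss with a single output whose global minimizers retain the ratio $d/(d-1)$.

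### 4.2 Nonconvex losses of the two prediction errors

The Tube loss, the RQR loss and (4) all have the form $\mathcal L(y-\mu_1,y-\mu_2)$ with $\mathcal L$ positively homogeneous. In this class the factor $2$ cannot be improved even at global minimizers, and even by a discontinuous loss.

**Theorem 3.** *Let $\mathcal L$ be a Borel function on $\{u_2\le u_1\}$ that is bounded on bounded sets. Suppose that, for some $\kappa>0$, $\mathcal L(cu_1,cu_2)=c^\kappa\mathcal L(u_1,u_2)$ for all $c>0$. The method that reports a global minimizer $[\mu_1,\mu_2]$ of $E_P\mathcal L(Y-\mu_1,Y-\mu_2)$ has ratio at least $2$ on the distributions with bounded support.*

The proof is given in Appendix C.

### 4.3 Trading coverage against width

The law used for Theorem 2 has some very small masses. The order $1/d$ does not depend on this feature, and it survives a tolerance in coverage.

**Proposition 2.** *Let $0\le\epsilon<\alpha$ and $\xi\ge0$. Suppose that a method of either kind in Section 4.1, with $d$ outputs, has a solution for every $P\in\mathcal H$, and that every solution satisfies*

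$$
P(\psi(a))\ge1-\alpha-\epsilon,\qquad|\psi(a)|\le(1+\xi)\,w_\epsilon(P).
$$

*Then $\xi+2\epsilon/\alpha\ge1/(2d+4)$.*

The proof is given in Appendix D. Theorem 1 attains $\epsilon=0$ and $\xi=1/(d-1)$. The narrowest of the quantile pairs with $q=\alpha/k,\dots,(k-1)\alpha/k$ attains $\xi=0$ and $\epsilon=\alpha/k$ with $2(k-1)$ outputs. For small tolerances, the required number of outputs is therefore of exact order $\min\{1/\xi,\alpha/\epsilon\}$.

## 5 Future Works

Lemma 1 uses $\alpha<1/2$. At lower coverage levels, disjoint intervals can each have probability greater than $1-\alpha$. One anchor then no longer suffices, and the optimal ratio remains to be determined. It would also be useful to know the best ratio over unimodal laws, and the corresponding constants for balls or boxes when the response is multidimensional. Finally, the choice of $d$ at a given sample size calls for empirical study, since a larger $d$ improves the ratio but increases the constants in Corollary 1.

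## References

Anand, P., Bandyopadhyay, T., and Chandra, S. (2026). Tube loss: A novel loss function for prediction interval estimation. *Transactions on Machine Learning Research*. arXiv:2412.06853.

Bach, F. (2025). A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142.

Braun, S., Jordan, M. I., and Bach, F. (2026). Super-level-set regression: Conditional quantiles via volume minimization. arXiv:2605.06210.

Brehmer, J., and Gneiting, T. (2021). Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli*, 27.

Dearborn, K., and Frongillo, R. (2020). On the indirect elicitability of the mode and modal interval. *Annals of the Institute of Statistical Mathematics*, 72.

De Leon, A., Prado, R., and Sansó, B. (2026). Mean-tilted intervals: Short tolerance intervals. arXiv:2607.26098.

Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

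Fissler, T., Frongillo, R., Hlavinová, J., and Rudloff, B. (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic Journal of Statistics*, 15.

Karlin, S., and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Khosravi, A., Nahavandi, S., Creighton, D., and Atiya, A. F. (2011). Lower upper bound estimation method for construction of neural network-based prediction intervals. *IEEE Transactions on Neural Networks*, 22.

Koenker, R., and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46.

Pearce, T., Brintrup, A., Zaki, M., and Neely, A. (2018). High-quality prediction intervals for deep learning: A distribution-free, ensembled approach. *ICML*.

Pouplin, T., Jeffares, A., Seedat, N., and van der Schaar, M. (2024). Relaxed quantile regression: Prediction intervals for asymmetric noise. arXiv:2406.03258.

Ramaswamy, H. G., and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17.

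Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2.

Schölkopf, B., Smola, A. J., Williamson, R. C., and Bartlett, P. L. (2000). New support vector algorithms. *Neural Computation*, 12.

Shalev-Shwartz, S., and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Tagasovska, N., and Lopez-Paz, D. (2019). Single-model uncertainties for deep learning. *NeurIPS*.

Wang, T. (2026). Asymptotic length of conformal prediction intervals under different tail allocations. arXiv:2604.25202.

Winkler, R. L. (1972). A decision-theoretic approach to interval estimation. *Journal of the American Statistical Association*, 67.

## Appendix A. Proofs of Lemma 1, Theorem 1 and Corollary 1

### A.1 Proof of Lemma 1

Let $J=[b,b']$. Suppose first that $D=b-\theta>0$. Define $a'$ by replacing $\theta$ with $b$ and each $t_j$ with $t_j+D/r_j$.

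Since $s_j(z-D)\le s_j(z)+D/r_j$, no positive-part term in (2) increases. By (3), the terms $c_j\alpha t_j$ increase by $\alpha D$ in total. The difference $|y-b|-|y-\theta|$ equals $-D$ for $y\ge b$, and it is at most $D$ elsewhere. As $P(Y\ge b)\ge1-\alpha+\epsilon$, we obtain

$$
-\mathcal E(a)\le R(a')-R(a)\le\alpha D-\lambda D(1-2\alpha+2\epsilon)\le-2\lambda\epsilon D.
$$

If $D=\theta-b'>0$, replace $\theta$ with $b'$ and $t_j$ with $t_j+D/(1-r_j)$, and argue in the same way. ∎

### A.2 Proof of Theorem 1

Fix $\theta$, and put

$$
G_j(t)=P\big(s_j(Y-\theta)\le t\big),\qquad\Phi_j(t)=\alpha t+E\big(s_j(Y-\theta)-t\big)_+.
$$

The convex function $\Phi_j$ has right derivative $G_j(t)-(1-\alpha)$ and left derivative $G_j(t-)-(1-\alpha)$. Changing only the coordinate $t_j$ shows that

$$
c_j\{\Phi_j(t_j)-\Phi_j(t)\}\le\mathcal E(a)\quad\text{for all }t\in\mathbb R. \tag{5}
$$

*Part (ii).* Let $P(J)\ge1-\alpha+\epsilon$. Let $J'=[\theta-x,\theta+x']$ be the smallest interval containing $J$ and $\theta$, and put $W=x+x'$. By Lemma 1,

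$$
W\le|J|+\frac{\mathcal E(a)}{2\lambda\epsilon}.
$$

Choose $j\in\{1,\dots,d-1\}$ such that $(j-1)W/(d-1)\le x\le jW/(d-1)$, and put $T=dW/(d-1)$. Then $x\le r_jT$ and $x'\le(d-j)W/(d-1)=(1-r_j)T$. Hence $J\subseteq I_j(\theta,T)$, so $G_j(T)\ge1-\alpha+\epsilon$.

The slope of $\Phi_j$ is thus at least $\epsilon$ to the right of $T$. By (5) and (3),

$$
(t_j)_+\le T+\frac{\mathcal E(a)}{c_j\epsilon}\le\frac d{d-1}|J|+\Big(\frac1\lambda+\frac{d^2}2\Big)\frac{\mathcal E(a)}\epsilon.
$$

Since $|\psi(a)|\le(t_j)_+$, taking the infimum over $J$ proves (ii).

*Part (i).* If $\mathcal E(a)=0$, then each $t_j$ minimizes $\Phi_j$ by (5). Therefore $G_j(t_j-)\le1-\alpha\le G_j(t_j)$. This implies $t_j\ge0$ and gives the coverage statement for every tube. The width bound follows from (ii) as $\epsilon\downarrow0$.

*Part (iii).* The tube $I_j(\theta,t)$ has length $t$ and grows with $t$, so $G_j$ is $B$-Lipschitz. Also $G_j(t_j)=P(I_j(\theta,(t_j)_+))$. Put $\Delta=G_j(t_j)-(1-\alpha)=\Phi_j'(t_j)$. Then

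$$
\Phi_j(t_j-\Delta/B)\le\Phi_j(t_j)-\frac{\Delta^2}{2B}.
$$

Now (5) and (3) give $\Delta^2\le d^2B\,\mathcal E(a)$ for every $j$. ∎

### A.3 Proof of Corollary 1

By (3), $L$ is $(\lambda+2)$-Lipschitz in $a$. Since $k(x,x)\le1$, the same constant applies as a function of $f\in\mathcal K^d$.

We use the following standard bound (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8, whose proof holds in any Hilbert space). For a convex $\Lambda$-Lipschitz loss, minimizing the empirical risk plus $\gamma\|f\|^2$ gives expected risk at most the risk of any $g$ plus $\gamma\|g\|^2+2\Lambda^2/(\gamma n)$. Thus $E\,\mathcal E(\hat f)\le e_n$. Integrating Theorem 1(ii) and (iii) gives the two inequalities.

Next, enumerate $\mathbb Q^d$, and let $f_m(x)$ be the point with the smallest conditional risk among the first $m$. These are simple functions, and $\mathcal E(f_m)\to0$ by dominated convergence. If $\mathcal K$ is dense in $L^1$, the Lipschitz property gives $\inf_{g\in\mathcal K^d}\mathcal E(g)=0$. Hence $e_n\to0$.

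Finally, Markov's inequality gives $w_\epsilon(P_X)\le2E(|Y|\mid X)/(\alpha-\epsilon)$. By dominated convergence, $E\{w_\epsilon(P_X)-w(P_X)\}\to0$ as $\epsilon\downarrow0$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

Write $B_k=[k,k+1)$. A *law on bins* is a mixture of the uniform laws on a fixed finite range of consecutive bins. The next lemma is the finite form of the affine-family argument credited in Section 2.3.

**Lemma 2.** *Let $P$ be a law on bins with masses $p_k>0$, and let $a$ be a solution for $P$ of a method of either kind with $d$ outputs. There are vectors $v_k\in\mathbb R^d$ with $\sum_kp_kv_k=0$ such that $a$ is a solution for every law on the same bins whose masses satisfy $\sum_kp_k'v_k=0$.*

*Proof.* For estimating equations, take $v_k=\int_{B_k}V(a,y)\,dy$.

For a convex loss, let $\ell_k=\int_{B_k}\ell(\cdot,y)\,dy$ on $A$, extended by $+\infty$. These proper convex functions have the same domain, so the subdifferential of $\sum_kp_k\ell_k$ is $\sum_kp_k\,\partial\ell_k$ (Rockafellar, 1970, Theorem 23.8). Choose $v_k\in\partial\ell_k(a)$ with $\sum_kp_kv_k=0$. If $\sum_kp'_kv_k=0$, then $0$ is a subgradient of $\sum_kp'_k\ell_k$ at $a$. ∎

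Suppose that a method satisfies (1) on $\mathcal H$ with a finite constant $C$. Let $P$, $a$ and $v_k$ be as in Lemma 2. Let $P'$ be a law on the same bins with $\sum_kp'_kv_k=0$, where some masses may vanish. For $0<\zeta<1$, the mixture $(1-\zeta)P'+\zeta P$ belongs to $\mathcal H$ and has $a$ as a solution. Taking $\zeta$ small shows that, for every bounded interval $J$,

$$
P'(J)>1-\alpha\quad\Longrightarrow\quad|\psi(a)|\le C|J|. \tag{6}
$$

**One output.** Let $P$ be uniform on $N\ge2$ bins, so that $|\psi(a)|\ge(1-\alpha)N$. The real numbers $v_k$ sum to zero, so $v_kv_{k+1}\le0$ for some $k$. Some $P'$ supported on these two bins therefore satisfies $\sum_kp'_kv_k=0$. By (6), $(1-\alpha)N\le2C$, which fails for large $N$.

From now on let $d\ge2$. Fix an integer $G\ge2$, and put $N=dG$.

**Step 1: the hard distribution.** For a small $\eta>0$, define

$$
m_i=\eta^{3^{i-1}}\quad(1\le i\le N),\qquad\sigma=\frac{m_N}2,\qquad m_0=1-\alpha+\sigma-\sum_{i=1}^Nm_i.
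$$

Let $P$ be the law on $B_{-N},\dots,B_N$ with masses

$$
p_{-i}=m_i\quad(0\le i\le N),\qquad p_j=m_{N-j}\quad(1\le j<N),\qquad p_N=\alpha-\sigma-\sum_{i=1}^{N-1}m_i.
$$

Choose $\eta$ so that $2(N+1)\eta<1$, $m_0>1/2$ and $p_N>0$. Then $m_0>m_1>\dots>m_N$ and $P\in\mathcal H$.

Let $a$ be a solution for $P$. Since $P(\psi(a))\ge1-\alpha$, the interval $\psi(a)$ meets $B_0$. Let $B_{-s}$ and $B_j$ be the leftmost and rightmost of these bins that it meets. If $s+j<N$, then

$$
P(\psi(a))\le1-\alpha+\sigma-\sum_{i=s+1}^Nm_i+\sum_{i=N-j}^{N-1}m_i\le1-\alpha+\sigma-m_N<1-\alpha,
$$

which is impossible. Hence $s+j\ge N$, and

$$
|\psi(a)|\ge N-1. \tag{7}
$$

**Step 2: laws with the same solution.** Take $v_k$ from Lemma 2 and put $z_i=(1,v_{-i})\in\mathbb R^{d+1}$ for $0\le i\le N$. Consider the polytope and linear cost

$$
\Pi=\Big\{q\in[0,\infty)^{N+1}:\sum_iq_iz_i=\sum_im_iz_i\Big\},\qquad c(q)=\sum_{i=0}^N\frac{q_i}{m_i}.
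$$

Every $q\in\Pi$ has total mass $1-\alpha+\sigma<1$. Let $P_q$ have mass $q_i$ on $B_{-i}$ and mass $p_j$ on $B_j$ for $j\ge1$. Then (6) applies with $P'=P_q$.

Call $q\in\Pi$ a *witness* if some interval $J$ has $P_q(J)>1-\alpha$ and $|J|\le N-G+2$. If a witness exists, (6) and (7) give

$$
C\ge\frac{dG-1}{(d-1)G+2}.
$$

Letting $G\to\infty$ then proves the theorem. We will use two sufficient conditions for a witness, in which $0\le x\le x'\le N$ are integers.

**(a)** *The vector $q$ vanishes outside $\{x,\dots,x'\}$, and $N-(x'-x)\ge G$.*

In this case the bins $B_{-x'},\dots,B_{-x}$ have mass $1-\alpha+\sigma$ and total length at most $N-G+1$.

**(b)** *The vector $q$ vanishes strictly between $x$ and $x'$, where $x'-x\ge G$, and $c(q)\le2(N+1)/m_{x'-1}$.*

Here $x'\ge2$, so $m_{x'}=m_{x'-1}^3$ and $m_{x'-1}\le\eta$. Therefore

$$
\sum_{i\ge x'}q_i\le c(q)\,m_{x'}\le2(N+1)m_{x'-1}^2<m_{x'-1}=p_{N-x'+1}.
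$$

Consider the bins $B_{-x},\dots,B_{N-x'+1}$. The mass they gain on the right exceeds the mass they omit on the left, so their total mass exceeds $1-\alpha$. Their total length is $N+2-(x'-x)\le N-G+2$.

**Step 3: an optimal vertex.** Let $q$ be a vertex of $\Pi$ that minimizes $c$. Since $m=(m_0,\dots,m_N)\in\Pi$, we have $c(q)\le N+1$. Let $x_0<\dots<x_k$ be the support of $q$. The vectors $z_{x_0},\dots,z_{x_k}$ are linearly independent, so $k\le d$. Define the cyclic gaps

$$
g_0=N-(x_k-x_0),\qquad g_j=x_j-x_{j-1}\quad(1\le j\le k).
$$

They sum to $N=dG$. If some gap is at least $G$, then $q$ is a witness by (a) or (b).

We may therefore assume that all gaps are smaller than $G$. This forces $k=d$, so $z_{x_0},\dots,z_{x_d}$ is a basis of $\mathbb R^{d+1}$. Subtracting the remaining gaps from $dG$ also shows that

$$
\text{any two gaps sum to more than }G,\qquad\text{any three gaps sum to at least }2G. \tag{8}
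$$

By linear programming duality, there is $\varphi\in\mathbb R^{d+1}$ such that the numbers $\rho_i=1/m_i-\langle\varphi,z_i\rangle$ are nonnegative and vanish on the support of $q$. Consequently

$$
c(q')=c(q)+\sum_i\rho_iq'_i\qquad(q'\in\Pi). \tag{9}
$$

Taking $q'=m$ gives $\rho_i\le(N+1)/m_i$ for every $i$.

**Step 4: one exchange.** Put $y=x_0+G-g_0$. Since $g_0<G<g_0+g_1$, we have $x_0<y<x_1$. Expand $z_y=\sum_{j=0}^d\beta_jz_{x_j}$. The first coordinate gives $\sum_j\beta_j=1$, so some $\beta_j$ is positive. Let

$$
\tau=\min_{j:\beta_j>0}\frac{q_{x_j}}{\beta_j},\qquad q'_y=\tau,\qquad q'_{x_j}=q_{x_j}-\tau\beta_j,
$$

and let the other coordinates of $q'$ be zero. Then $q'\in\Pi$, so $\tau\le1$, and $q'_{x_j}=0$ for at least one $j$. By (9),

$$
c(q')=c(q)+\tau\rho_y\le\frac{2(N+1)}{m_y}\le\frac{2(N+1)}{m_{x'-1}}\qquad\text{for every }x'>y.
$$

The cost requirement in (b) thus holds whenever $x'>y$. There are four cases.

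- If $q'_{x_0}=0$, then $q'$ is supported in $\{y,\dots,x_d\}$, and $N-(x_d-y)=g_0+y-x_0=G$. Condition (a) holds.
- If $q'_{x_1}=0$, then $q'$ vanishes strictly between $y$ and $x_2$. By (8), $x_2-y=g_0+g_1+g_2-G\ge G$. Condition (b) holds.
- If $q'_{x_j}=0$ with $2\le j<d$, then $q'$ vanishes strictly between $x_{j-1}$ and $x_{j+1}$. Their distance is $g_j+g_{j+1}>G$. Condition (b) holds.
- If $q'_{x_d}=0$, then $q'$ is supported in $\{x_0,\dots,x_{d-1}\}$, and $N-(x_{d-1}-x_0)=g_0+g_d>G$. Condition (a) holds.

In every case $q'$ is a witness. Hence $C\ge d/(d-1)$, and Theorem 1(i) supplies the matching upper bound. ∎

## Appendix C. Proof of Theorem 3

Suppose that (1) holds with $1\le C<2$. Put $h(z)=\mathcal L(z,z)$ and $g(z)=\mathcal L(z,z-1)$. The interval $[-rW,(1-r)W]$ has loss $W^\kappa g(r+z/W)$ at the response $z$.

For the point mass $\delta_0$, condition (1) makes $\{0\}$ the unique minimizer. Hence $h(z)>h(0)=0$ for $z\ne0$. By homogeneity, $h$ is a positive multiple of $|z|^\kappa$ on each half-line.

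For $(1-p)\delta_0+p\delta_z$ with $p<\alpha$, condition (1) again forces the minimizer to be $\{0\}$. Compare it with $[-r,1-r]$, put $z=y-r$, and let $p\uparrow\alpha$. This gives

$$
D(r,y):=(1-\alpha)g(r)+\alpha\{g(y)-h(y-r)\}\ge0\qquad\text{for all }r,y. \tag{10}
$$

Let $Q$ be uniform on $\{2\le|z|\le10\}$. For small $\eta\ge0$, set

$$
P_\eta=(1-\alpha-\eta)\delta_0+2\eta\delta_1+(\alpha-\eta)Q.
$$

For $\eta>0$ we have $w(P_\eta)\le1$, so a minimizer has length less than $2$. To attain its coverage it must contain $0$. It then misses the support of $Q$, so it must also contain $1$. It therefore equals $[-rW,(1-r)W]$ with $1\le W\le C$ and $0\le r\le1-1/C$.

Its risk under $P_\eta$ is at most that of $\{0\}$. The losses involved are bounded uniformly in $\eta$, so replacing $P_\eta$ by $P_0$ changes the risk difference by $O(\eta)$. Under $P_0$, that difference is

$$
W^\kappa\int D(r,r+z/W)\,dQ(z).
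$$

Let $S=\{3\le|y|\le4\}$. For $y\in S$, the point $z=W(y-r)$ lies in the support of $Q$. By (10) and a change of variable, $\int_SD(r,y)\,dy=O(\eta)$.

Repeating the argument with $\delta_{-1}$ in place of $\delta_1$ gives $r'\in[1/C,1]$ with $\int_SD(r',y)\,dy=O(\eta)$. Thus $D(r,\cdot)-D(r',\cdot)$ tends to zero in $L^1(S)$ as $\eta\downarrow0$. However,

$$
D(r,y)-D(r',y)=(1-\alpha)\{g(r)-g(r')\}+\alpha\{h(y-r')-h(y-r)\}.
$$

Since $r'-r\ge2/C-1>0$, there is $b>0$, independent of $\eta$, such that $h(y-r')-h(y-r)$ is at most $-b$ on $[3,4]$ and at least $b$ on $[-4,-3]$. The first term does not depend on $y$. The integrals of $D(r,\cdot)-D(r',\cdot)$ over these two unit intervals therefore differ by at least $2\alpha b$, a contradiction. ∎

## Appendix D. Proof of Proposition 2

Put $e=\epsilon/\alpha$. We may assume $e<1/(2d+4)$. Let $P$ have mass $1-2\alpha$ on $B_0$ and mass $\alpha/n$ on each $B_k$ with $1\le|k|\le n$. Every interval $I$ satisfies $P(I)\le1-2\alpha+\alpha|I|/n$. A solution $a$ therefore has $|\psi(a)|\ge n(1-e)$.

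Take $v_k$ from Lemma 2. Consider the nonnegative masses $q_1,\dots,q_n$ on $B_{-1},\dots,B_{-n}$ that give the same value of $\sum_iq_i(1,v_{-i})$ as $P$. Choose a vertex of this polytope that minimizes $\sum_iiq_i$. It has at most $d+1$ nonzero coordinates. Let $P'$ use these masses and agree with $P$ on the other bins.

For $0\le s<n$, put

$$
T(s)=\frac{\alpha(n-s)}n,\qquad T'(s)=\sum_{i>s}q_i,\qquad D=\max_s\{T(s)-T'(s)\}.
$$

Minimality gives $\sum_sT'(s)\le\sum_sT(s)$. The sequence $T'$ is constant on each of at most $d+2$ runs, whose lengths $n_j$ sum to $n$. Along a run, $T-T'$ decreases by $\alpha/n$ at each step. Hence

$$
0\le\sum_s\{T(s)-T'(s)\}\le nD-\frac\alpha{2n}\sum_jn_j(n_j-1).
$$

By the Cauchy–Schwarz inequality,

$$
\frac D\alpha\ge\frac1{2d+4}-\frac1{2n}.
$$

Let $s$ attain $D$, and put $x=n-s-n(D/\alpha-e)+1$. We have $x\ge1$ because $D\le T(s)$, and $x\le n$ for large $n$. The interval $J=[-s,1+x]$ satisfies

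$$
P'(J)=1-2\alpha+\frac{\alpha(s+x)}n+D=1-\alpha+\epsilon+\frac\alpha n,\qquad|J|=n(1+e-D/\alpha)+2.
$$

Mixing $P'$ with a small multiple of $P$, as in (6), gives $n(1-e)\le(1+\xi)|J|$. Divide by $n$ and let $n\to\infty$. Then

$$
1-e\le(1+\xi)\Big(1+e-\frac1{2d+4}\Big)\le1+e-\frac1{2d+4}+\xi,
$$

which is the stated inequality. ∎
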